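\documentclass{article}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{float,times,fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\prob}{pr}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\floatstyle{ruled}
\newfloat{algorithm}{htb}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\title{The Computational Complexity of Estimating Sparse High Dimensional Directed Acyclic Graphs with Hubs}
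\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulatory networks have few parents per node, but contain hubs with very many children. Hubs make the covariance matrix ill conditioned, and they can defeat both the lasso and the adaptive lasso, even when the ordering of the variables is known. Best subset selection is unaffected, but it takes time $p^{O(d)}$ for $p$ nodes with at most $d$ parents each. We determine the cost of recovering a Gaussian directed acyclic graph (\textsc{dag}) from $n$ observations when no condition is placed on eigenvalues or out-degrees. The variances, error variances and nonzero weights are assumed to be bounded above and below in magnitude, and the parent sets to be identifiable. For $p=O(n^a)$ and $d=O(n^b)$, $b<1/2$, a branching version of $\ell_1$ estimation recovers the graph in time $n^{O(1)}\exp\{O(d/\log n)\}$. Under the exponential time hypothesis, we show for $d\le n^{1/4}$ that this exponent is optimal up to a constant factor. The boundary of polynomial time recovery therefore lies at $d\asymp\log^2 n$. The same bounds hold without the ordering when the error variances are equal. For unequal variances and strongly faithful distributions, we recover the Markov equivalence class in time $d^{O(d)}(np)^{O(1)}$, from a sample whose size is logarithmic in $p$.
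\end{abstract}

\section{Introduction}\label{intro}

A directed acyclic graph (\textsc{dag}) describes a system in which each variable is generated from a few others. In gene regulation this sparsity is one-sided. A gene has a small number $d$ of regulators, whereas a transcription factor may act on a large share of all $p$ genes. When an ordering of the variables is available, the graph can be estimated by regressing each variable on its predecessors. \citet{SM} proposed to do this with lasso and adaptive lasso penalties, and gave networks with hubs as a reason to prefer this approach to the PC-Algorithm. For the lasso they required the neighborhood stability condition of \citet{MB}. For the adaptive lasso they stated that no such condition is needed, and that sparsity suffices together with lower bounds on the error variances and on the strength of the edges. Their argument treats the eigenvalues of the covariance matrix as bounded. Hubs violate this, and section \ref{failure} gives a counterexample to the statement. The question behind it remains: can any efficient method recover a sparse ordered \textsc{dag} without conditions on the design?

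Existing guarantees pay for hubs either in time or in observations. Subset search needs few observations \citep{GTA22,GTA23}, but takes time $p^{O(d)}$. The usual theory for convex methods rests on restricted eigenvalues \citep{BRT}, which hubs can reduce to order $1/p$. The method of \citet{GH} needs small Markov blankets. For equal error variances and bounded marginal variances, \citet{DKY} gave a polynomial time algorithm that uses of order $d^4\tau^3\log p$ observations. Here $\tau$ is one plus the largest sum of squared weights on the edges leaving a node, and the smallest weight is held fixed. \citet{HOST} recently reduced this to $d^2\tau\log p$, by passing through the nodes in reverse order and subtracting indirect effects from total effects. Since $\tau$ grows linearly with the largest out-degree, both bounds exceed $p$ once a hub reaches a fixed share of the network. Results on ill conditioned regression cover special designs, such as those of small treewidth or with few latent factors \citep{KKMR21,KKMR24}, or assume a random support \citep{CMS}. Hardness results for sparse regression include those of \citet{Nat}, \citet{ZWJ} and \citet{GVV}. They do not address designs generated by a sparse \textsc{dag} with bounded weights and a fixed share of fresh noise at every node.

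In this paper, we give matching upper and lower bounds for such designs. Our estimator adds branching to an $\ell_1$ relaxation, and settles the candidate parents from last to first. We prove that the width of its search tree is controlled by $d$ and by the accuracy of the relaxation, whatever the number of variables or the size of the hubs. With the model constants fixed, the width is $e^{O(d)}$ once $n$ is a large multiple of $d^2\log p$. It is $\exp\{O(d/\log n)\}$ once $n$ exceeds $(d^2\log p)^{1+\eta}$ for a fixed $\eta>0$. We then show that no algorithm improves on this exponent by more than a constant factor, unless satisfiability can be decided in subexponential time. Smooth trade-offs between signal and running time have been studied for sparse principal components, where the evidence for optimality comes from a restricted class of algorithms \citep{DKWB}. The present lower bound follows from a worst-case hypothesis and applies to all algorithms. Finally, we extend the method to unknown orderings.

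\section{Directed Acyclic Graphs with Hubs}\label{model}

\subsection{The Structural Equation Model}

Let $\cG$ be a \textsc{dag} on $V=\{1,\ldots,p\}$, $p\ge2$, numbered so that parents precede their children. Write $pa_i$ for the parents of $i$, and $nd_i$ for the nodes other than $i$ that are not its descendants. We consider the model
\begin{equation}\label{sem}
X_i=\sum_{j\in pa_i}A_{ij}X_j+Z_i,\qquad i=1,\ldots,p,
\end{equation}
with independent errors $Z_i\sim N(0,\sigma_i^2)$. Thus $X=(I-A)^{-1}Z$, and we denote its covariance matrix by $\Sigma$.

The $n\times p$ matrix $\cX$ holds $n$ independent observations. Its columns are $\cX_i$, and the corresponding vectors of errors are $\cZ_i$. We put $\ip{x}{y}=n^{-1}x\T y$ and $\|x\|_n^2=\ip{x}{x}$. For $F\subseteq V$, let $P_F$ be the projection onto the span of the columns in $F$, and let $R_i(F)=\|\cX_i-P_F\cX_i\|_n^2$. The letters $c$ and $C$ stand for positive absolute constants, and $\sd$ denotes standard deviation.

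\subsection{Failure of the Lasso and Adaptive Lasso}\label{failure}

Suppose that two independent standard normal regulators act on all other nodes:
\begin{equation}\label{example}
X_k=\tfrac23(X_1+X_2)+Z_k,\qquad \sigma_k^2=\tfrac19,\qquad k=3,\ldots,p.
\end{equation}
Every variable has variance one. The average of the children reproduces $\frac23(X_1+X_2)$ with an error of variance $O(1/p)$, and its coefficients have $\ell_1$ norm $1$ instead of $4/3$. The lasso therefore prefers siblings to parents. The mechanism is that of the example of \citet{ZY}, repeated over many children.

\begin{proposition}\label{Prop_lasso}
In model \eqref{example}, let $\tilde\theta$ minimize $\|\cX_p-\sum_{j<p}\theta_j\cX_j\|_n^2+\lambda^0\|\theta\|_1$. If $n\ge\log p$ and $\lambda^0\ge C\max\{(\log p/n)^{1/2},1/p\}$, then $\prob(\tilde\theta_1\tilde\theta_2=0)\to1$ as $p\to\infty$.
\end{proposition}
\begin{proof}
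See the Appendix.
\end{proof}

\begin{remark}
Take $p=\lceil n^{2/3}\rceil$ and $\lambda^0=C(\log p/n)^{1/2}$. There are $2(p-2)$ edges, each with partial correlation $2(4p-7)^{-1/2}$ given all other variables. Assumptions (A-$0'$), (A-1) and (A-2) of \citet{SM} then hold, with $b=0$ and $\xi=1/3$ in their notation. A coefficient that is zero in the first stage receives an infinite penalty in the second, so the adaptive lasso misses an edge with probability tending to one. Hence Theorem 4.3 in the arXiv version of that paper does not hold as stated.
\end{remark}

\section{Estimation of \textsc{dag}s by Backward Search}\label{estimation}

\subsection{Problem Formulation}

The estimator takes as inputs a bound $d\ge1$ on the number of parents, bounds $\beta\le\Psi$ on the magnitudes of the nonzero weights, and an error level $0<\alpha\le1/2$. Set
\[
\ell=\log(p/\alpha),\qquad \lambda=4(\ell/n)^{1/2}.
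\]
For a node $i$ and a set $D\subseteq V\setminus\{i\}$ of regressors, define the polytope
\begin{equation}\label{polytope}
\cP(i,D)=\Bigl\{\theta\in\mathbb R^D:\ \|\theta\|_1\le d\Psi,\quad |\ip{\cX_k}{\cX_i-\cX_D\theta}|\le\lambda\ \text{ for all }k\in D\Bigr\}.
\end{equation}
The second constraint is that of the Dantzig selector \citep{CT}. With high probability, the predictors given by any two points of the polytope differ by a variable with standard deviation at most
\begin{equation}\label{eps}
\varepsilon=26(\lambda d\Psi)^{1/2}.
\end{equation}
This is the familiar slow rate, which needs no eigenvalue condition. It does not make the two coefficient vectors close. It does make their \emph{last} coordinates close, because the last regressor contains an error term that no other regressor can cancel. Once that coordinate is settled, the same reasoning applies to the one before it.

A coordinate that is set to zero passes no uncertainty to the earlier ones. A nonzero coordinate can multiply the uncertainty by a constant. After about $\log(1/\varepsilon)$ parents, the status of the next coordinate may thus be ambiguous, and the search has to branch.

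\subsection{Search Algorithm}

Fix $i$. A vector $(s_j,\ldots,s_{i-1})$ with entries in $\{-1,0,1\}$ is called \emph{feasible} if it has at most $d$ nonzero entries and some $\theta\in\cP(i,\{1,\ldots,i-1\})$ satisfies, for $j\le k<i$,
\[
\theta_k=0\ \text{ if }s_k=0,\qquad \beta\le s_k\theta_k\le\Psi\ \text{ if }s_k\ne0 .
\]
The coordinates before $j$ are not required to be sparse, so feasibility is decided by one linear program. Algorithm \ref{alg} lists the feasible vectors of increasing length and then chooses among the survivors.

\begin{algorithm}
\caption{Backward Search for Ordered \textsc{dag}s}\label{alg}
\begin{tabbing}
For \= $i=2,\ldots,p$\\
\>1. Let $\cS$ consist of the empty vector.\\
\>2. For $j=i-1,\ldots,1$, replace $\cS$ by the set of feasible vectors $(s_j,s)$ with $s_j\in\{-1,0,1\}$, $s\in\cS$.\\
\>3. Let $\cF_i$ be the collection of supports of the vectors in $\cS$.\\
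\>4. Let $\widehat{pa}_i$ be a smallest $F\in\cF_i$ with $R_i(F)\le\min_{F'\in\cF_i}R_i(F')+2d\lambda^2$.
\end{tabbing}
\end{algorithm}

Branching with convex relaxations is standard in subset selection \citep{BKM}, and enumeration along a triangular factor is standard for lattices \citep{FP}. What is new here is the bound on the size of the search.

\subsection{Analysis of Computational Complexity}

The cost of the algorithm is governed by the number of sparse models that give nearly the same predictor. The next lemma bounds this number without reference to the dimension $q$. It will be applied with $G$ a block of the Cholesky factor of $\Sigma$.

\begin{lemma}[Number of Competing Models]\label{Lem_count}
Let $G$ be a lower triangular $q\times q$ matrix whose rows have Euclidean norm at most one and whose diagonal entries are at least $\nu^{1/2}>0$. Let $\cL\subset\mathbb R^q$ be a set of vectors with distinct sign patterns. Suppose that each has at most $d$ nonzero entries, all with magnitudes in $[\beta,\Psi]$, and that $\|G\T(\theta-\theta')\|_2\le\varepsilon$ for all $\theta,\theta'\in\cL$. If $r=\nu\beta^2/(16\varepsilon^2)$ is at least $e/\nu$, then $|\cL|\le L$, where
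\begin{equation}\label{L}
\log L=d\,\min\Bigl\{5,\ \frac{2\log(e/\nu)\log(40\Psi/\beta)}{\log r}\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The proof bounds the entropy of a random member of $\cL$ by following a determinant that can never exceed one. Each parent lowers this determinant by at most a constant factor, and each ambiguous coordinate that turns out to be zero raises it by a factor of at least $r$.

\section{Theoretical Properties}\label{theory}

\subsection{Assumptions}

We use the following conditions, in which $\nu,\beta,\Delta\in(0,1]$ and $\Psi\ge\beta$ may depend on $n$.
\begin{enumerate}
\item[(B-0)] Every node has at most $d$ parents.
\item[(B-1)] For every $i$, $\Var(X_i)\le1$ and $\sigma_i^2\ge\nu$.
\item[(B-2)] For every $i$ and $j\in pa_i$, $\beta\le|A_{ij}|\le\Psi$.
\item[(B-3)] For every $i$ and $F\subseteq nd_i$ with $|F|\le|pa_i|$ and $F\ne pa_i$, $\Var(X_i\mid X_F)\ge\sigma_i^2+\Delta$.
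\end{enumerate}

For standardized variables, (B-1) is assumption (A-1) of \citet{SM}. Condition (B-2) measures an edge by its weight instead of its partial correlation given all other variables, since the latter tends to zero at a hub. Condition (B-3) is the identifiability margin of best subset selection. Some margin is necessary. If a competing set $F$ has excess variance $o(\nu/n)$, then replacing $pa_i$ by $F$ gives a graph with no more edges, and changes the law of the sample by $o(1)$ in Kullback--Leibler divergence.

\begin{remark}\label{rem_auto}
Under (B-1), every $F\subseteq V$ satisfies $\nu^{|F|}\le\det\Sigma_{FF}\le1$, since the determinant is a product of conditional variances taken in the given order. Each member of $F$ therefore has conditional variance at least $\nu^{|F|}$ given the others. It follows that a regression on at most $d$ variables has coefficients bounded by $\nu^{-d/2}$, and that (B-0)--(B-2) imply (B-3) with $\Delta=\beta^2\nu^{2d}$. The parameters $\Psi$ and $\Delta$ thus matter only when $d$ grows.
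\end{remark}

\subsection{Consistency and Running Time}

With $\varepsilon$ as in \eqref{eps}, the ratio in Lemma \ref{Lem_count} becomes
\begin{equation}\label{r}
r=\frac{\nu\beta^2}{16\varepsilon^2}=c\,\frac{\nu\beta^2}{d\Psi}\Bigl(\frac n\ell\Bigr)^{1/2},
\end{equation}
and the requirement $r\ge e/\nu$ reads $n\ge Cd^2\Psi^2\ell/(\nu\beta)^4$.

\begin{theorem}[Recovery without Design Conditions]\label{Thm_upper}
Suppose that (B-0)--(B-2) hold, that $n\ge Cd\ell$ and that $r\ge e/\nu$. Define $L$ by \eqref{L}. With probability at least $1-\alpha$, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] Coverage: $pa_i\in\cF_i$ for every $i\ge2$.
\item[(ii)] Running time: every set $\cS$ has at most $L$ members, so at most $3p^2L$ linear programs and $pL$ least squares problems are solved.
\item[(iii)] Exact recovery: if in addition (B-3) holds and $n\ge Cd\ell/\Delta$, then $\widehat{pa}_i=pa_i$ for every $i\ge2$.
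\end{enumerate}
In particular, let $\nu,\beta,\Psi$ be fixed, $\alpha=1/n$, $p=O(n^a)$ and $d=O(n^b)$ with $b<1/2$. Then the running time is $n^{O(1)}\exp\{O(d/\log n)\}$, which is polynomial when $d=O(\log^2n)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Stopping the search whenever a list exceeds $L$ makes the time bound hold for every sample. Part (i) also gives finite sample statements about individual edges, without (B-3). An edge that occurs in all members of $\cF_i$ is present, and one that occurs in none is absent, simultaneously at level $\alpha$.

The argument for node $i$ does not use the sparsity or the weights of any other node. The theorem therefore applies to sparse regression with any ordered Gaussian design that satisfies (B-1).

\subsection{Optimality of the Running Time}

The \emph{exponential time hypothesis}, in its randomized form, states that for some $c>0$ no algorithm with bounded error decides the satisfiability of 3-\textsc{cnf} formulas in $N$ variables in time $O(2^{cN})$ \citep[see][]{IPZ,CIKP}. In the lower bound, an algorithm may read the data to any polynomial number of binary digits.

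Let $\mathcal M(n,d)$ be the class of models \eqref{sem} with equal error variances and $p\le n^6$ that satisfy (B-0)--(B-3) with
\[
\nu=10^{-3},\qquad\beta=1/2,\qquad\Psi=2,\qquad\Delta=10^{-13}d^{-2}.
\]
For $d\le n^{1/4}$ and large $n$, all conditions of Theorem \ref{Thm_upper} hold on this class. Its graphs can therefore be recovered in time $n^{O(1)}\exp(Cd/\log n)$.

\begin{theorem}[Matching Lower Bound]\label{Thm_lower}
Under the randomized exponential time hypothesis, there is a constant $c_1>0$ with the following property. Let $d=d(n)$ be a sequence of positive integers, computable in time $n^{O(1)}$, with $d(n)\le n^{1/4}$, $d(n+1)\le2d(n)$ and $d(n)/\log^2n\to\infty$. Then no randomized algorithm that is given the ordering and $n$ observations, and runs in time $O\{\exp(c_1d/\log n)\}$, recovers the graph with probability at least $2/3$ for every model in $\mathcal M(n,d)$ and all large $n$. In particular, no polynomial time algorithm does so.
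\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

In this range the optimal running time is thus $\exp\{\Theta(d/\log n)\}$, compared with $\exp\{\Theta(d\log n)\}$ for exhaustive search. The difficulty is purely computational, since of order $d^3\log p$ observations already identify the graph. In the hard instances, every node but the last has at most two parents, and the algorithm may be told all parameters except those of the last node.

\section{Estimation without the Ordering of the Variables}\label{unknown}

\subsection{Equal Error Variances}

When the $\sigma_i$ are equal, the graph is identifiable \citep{PB}, and an ordering can be built by repeatedly taking a node of smallest conditional variance \citep{CDW}. The backward search supplies the required variance estimates.

Begin with an empty sequence $U$. For each $i\notin U$, run steps 1--3 of Algorithm \ref{alg} with $U$ as the ordered set of regressors, and give $i$ the score $\min_{F\in\cF_i}R_i(F)$. An empty list has infinite score. Choose a node of smallest score, select its parents by step 4, append it to $U$, and repeat.

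\begin{theorem}[Unknown Ordering, Equal Variances]\label{Thm_equal}
Suppose that (B-0)--(B-3) hold with equal error variances, that $r\ge e/\nu$, and that $n\ge Cd\ell/\min(\Delta,\nu^2\beta^4)$. With probability at least $1-\alpha$, this procedure returns $\cG$ in time $(np)^{O(1)}L$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

This result applies to $\mathcal M(n,d)$. In the range of Theorem \ref{Thm_lower}, knowledge of the ordering therefore changes the optimal exponent by at most a constant factor.

\subsection{Faithful Distributions}

With arbitrary error variances, the target is the Markov equivalence class. We use the strong faithfulness condition under which \citet{KB} analyzed the PC-Algorithm, restricted to small conditioning sets, together with a bound on coefficients.
\begin{enumerate}
\item[(B-4)] For some $\rho\in(0,1]$, whenever $|F|\le d$ and $j,k\notin F$ are not d-separated by $F$, the partial correlation of $X_j$ and $X_k$ given $X_F$ has magnitude at least $\rho$.
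\item[(B-5)] The coefficients in the regression of a node on any subset of its parents have magnitudes at most $\Psi$, where $\Psi\ge1$.
\end{enumerate}
Condition (B-4) is a real restriction \citep{URBY}. By Remark \ref{rem_auto}, (B-5) always holds with $\Psi=\nu^{-d/2}$.

The PC-Algorithm may examine of order $p^d$ conditioning sets. \citet{MARVEL} reduced the number of tests to $O(p^2+pd^22^d)$ by removing nodes one at a time. Their method starts from the Markov blankets, however, and the blanket of a hub can have more than $n$ members. We combine their removal strategy with a form of the search that needs neither the blankets nor the ordering.

\begin{theorem}[Unknown Ordering, Arbitrary Variances]\label{Thm_faithful}
Suppose that (B-0), (B-1), (B-4) and (B-5) hold, and that $n\ge Cd^2\Psi^2(d+\ell)/(\nu\rho)^4$. There is an algorithm with inputs $\cX,d,\nu,\rho,\Psi,\alpha$ that, with probability at least $1-\alpha$, returns a \textsc{dag} Markov equivalent to $\cG$ in time $(6d\nu^{-1/2})^d(np)^{O(1)}$. The exponent of $np$ is an absolute constant.
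\end{theorem}
\begin{proof}
The algorithm and its analysis are in the Appendix.
\end{proof}

\section{Conclusion}

A lower bound on the error variances can take the place of irrepresentability and eigenvalue conditions in the estimation of sparse \textsc{dag}s, as \citet{SM} anticipated. Reweighting the lasso does not achieve this, but branching in reverse order does. With fixed model constants and $p$ polynomial in $n$, the price is a factor $\exp\{O(d/\log n)\}$ in running time, and under the exponential time hypothesis it cannot be avoided.

The numerical constants have not been optimized, and the algorithms take bounds on the model parameters as inputs. The lower bound concerns exact recovery and says nothing against fast prediction. We do not know whether the sample size $d^2\log p$ in Theorem \ref{Thm_upper} can be lowered to $d\log p$ while keeping the time $e^{O(d)}(np)^{O(1)}$, or whether the factor $d^{O(d)}$ in Theorem \ref{Thm_faithful} can be improved.

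\appendix
\section*{Appendix: Technical Proofs}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

The first lemma collects the standard probability bounds that are used below.

\begin{lemma}\label{Lem_events}
Assume (B-1) and $n\ge Cd\ell$. With probability at least $1-\alpha$ the following hold, where $\delta=C'(d\ell/n)^{1/2}\le1/2$ and $C'$ is an absolute constant.
\begin{enumerate}
\item[(a)] $\sd(v\T X)\le4\|\cX v\|_n+9\lambda\|v\|_1$ for all $v\in\mathbb R^p$.
\item[(b)] $|\,\|\cX v\|_n^2-\Var(v\T X)|\le\delta\Var(v\T X)$ for all $v$ with at most $2d+1$ nonzero entries.
\item[(c)] $|\ip{\cX_k}{\cZ_i}|\le\lambda$ for all $i$ and $k\in nd_i$.
\item[(d)] $\|P_F\cZ_i\|_n^2\le d\lambda^2$ for all $i$ and $F\subseteq nd_i$ with $|F|\le2d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Theorem 1 of \citet{RWY} states that, with probability at least $1-c'e^{-cn}$ for absolute constants $c,c'$, every $v$ satisfies
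\[
\|\cX v\|_n\ge\tfrac14\sd(v\T X)-9\max_j\Sigma_{jj}^{1/2}(\log p/n)^{1/2}\|v\|_1 .
\]
This gives (a). The singular values of an $n\times k$ standard Gaussian matrix lie within $k^{1/2}+t$ of $n^{1/2}$ with probability at least $1-2e^{-t^2/2}$ \citep{DS}. Whitening each set of at most $2d+1$ columns and taking a union bound gives (b). For suitable constants, each of (a) and (b) fails with probability at most $\alpha/4$.

The vector $\cZ_i$ is independent of the columns in $nd_i$, and (b) implies $\|\cX_k\|_n^2\le2$. The probability that (b) holds and (c) fails is thus at most $2p^2e^{-n\lambda^2/4}\le\alpha/4$. Finally, $\prob(\chi^2_{2d}>4d+3x)\le e^{-x}$ \citep{LM}. With $x=4d\ell$ we have $4d+3x\le nd\lambda^2$, so (d) fails with probability at most $p^{2d+1}e^{-4d\ell}\le\alpha/4$.
\end{proof}

Let $\theta,\theta'$ belong to the same polytope $\cP(i,D)$, and put $v=\theta-\theta'$. By \eqref{polytope}, $\|v\|_1\le2d\Psi$ and $\|\cX_Dv\|_n^2\le2\lambda\|v\|_1$. When $r\ge1$ we have $\lambda d\Psi\le1$, and (a) yields
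\begin{equation}\label{diam}
\sd(v\T X_D)\le8(\lambda d\Psi)^{1/2}+18\lambda d\Psi\le\varepsilon .
\end{equation}
This holds for all $i$ and $D$ at once, whether or not the regression of $X_i$ on $X_D$ is sparse.

\begin{proof}[Proof of Proposition \ref{Prop_lasso}]
Let $\bar Z$ be the average of $Z_3,\ldots,Z_{p-1}$. Consider the sample inner products of $Z_p$, $\bar Z$ and $X_1-X_2$ with $X_1,\ldots,X_p$. By Bernstein's inequality, with probability tending to one, all are within $t=C''(\log p/n)^{1/2}$ of their expectations, for an absolute constant $C''$. Choose $C$ so that $\lambda^0>30\{t+1/(p-3)\}$.

Comparing the objective at $\tilde\theta$ with its value at the true vector $\theta^*$ gives $\lambda^0\|\tilde\theta\|_1\le\lambda^0\|\theta^*\|_1+2t\|\tilde\theta-\theta^*\|_1$. Hence $\|\tilde\theta\|_1\le3\|\theta^*\|_1=4$, and the residual vector $\mathcal R$ is a combination of the columns of $\cX$ with $\ell_1$ norm at most $5$. The optimality conditions give $|\ip{\cX_k}{\mathcal R}|\le\lambda^0/2$ for $k<p$, with equality and the sign of $\tilde\theta_k$ when $\tilde\theta_k\ne0$.

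If $\tilde\theta_1\tilde\theta_2>0$, then $|\ip{\cX_1+\cX_2}{\mathcal R}|=\lambda^0$. Averaging the optimality conditions over $k=3,\ldots,p-1$ gives
\[
\tfrac23\lambda^0\le\tfrac12\lambda^0+|\ip{\bar{\cZ}}{\mathcal R}|\le\tfrac12\lambda^0+5\{t+1/(p-3)\},
\]
a contradiction. If $\tilde\theta_1>0>\tilde\theta_2$, then $\lambda^0=\ip{\cX_1-\cX_2}{\mathcal R}\le-(\tilde\theta_1-\tilde\theta_2)+5t$, again a contradiction. The remaining case is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem_count}]
Put $\kappa=\log(e/\nu)/\log r\le1$, and let $\theta$ be uniformly distributed on $\cL$. We ask questions about $\theta$, keeping track of the set $\cC$ of vectors consistent with the answers and of two index sets $T$ and $N$. Initially $\cC=\cL$ and $T=N=\emptyset$. For $j=q,\ldots,1$, let $f$ be the fraction of $\cC$ with nonzero $j$th entry.
\begin{itemize}
\item If $f=0$, do nothing.
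\item If $f\ge1/2$, add $j$ to $T$ without asking a question.
\item If $0<f<1/2$, ask whether $\theta_j=0$ and update $\cC$. Add $j$ to $N$ if $\theta_j=0$, and to $T$ otherwise.
\end{itemize}
At every stage, $\theta$ is conditionally uniform on $\cC$, and all members of $\cC$ vanish at the processed indices outside $T$. Given the past, $j$ enters $T$ with probability at most $2f$. The final set $T$ therefore satisfies
\begin{equation}\label{ET}
\E|T|\le2\sum_j\prob(\theta_j\ne0)\le2d .
\end{equation}

\emph{Entropy of the answers.} Let $Q=G_{T,T\cup N}(G_{T,T\cup N})\T$, with $\det Q=1$ when $T$ is empty. The diagonal entries of $Q$ are at most one, so $\det Q\le1$ by Hadamard's inequality. Consider the step at index $j$, and put $g=(G_{kj})_{k\in T}$. If $j$ enters $T$, then, since $G_{jl}=0$ for $l>j$, the matrix $Q$ is replaced by
\[
\begin{pmatrix}G_{jj}^2&G_{jj}g\T\\ G_{jj}g&Q+gg\T\end{pmatrix},
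\]
whose determinant is $G_{jj}^2\det Q\ge\nu\det Q$. If $j$ enters $N$, then $Q$ is replaced by $Q+gg\T$, and the determinant is multiplied by $1+g\T Q^{-1}g$.

In the second case, just before the question, $\cC$ contained one vector with zero and one with nonzero $j$th entry. Their difference $v$ has $|v_j|\ge\beta$, and $v_k=0$ for all $k>j$ outside $T$. The coordinates of $G\T v$ in $T\cup N$ give $v_T\T Qv_T\le\varepsilon^2$. Coordinate $j$ gives
\[
|g\T v_T|\ge\nu^{1/2}\beta-\varepsilon=(4r^{1/2}-1)\varepsilon\ge r^{1/2}\varepsilon .
\]
Thus $T$ is not empty, and $g\T Q^{-1}g\ge r$ by the Cauchy--Schwarz inequality. At the end we have $\nu^{|T|}r^{|N|}\le\det Q\le1$, so $|N|\le\kappa|T|$.

Each answer has conditional entropy at most $\log2$, and enlarges $N$ with conditional probability above $1/2$. By the chain rule, the sequence of answers has entropy at most
\begin{equation}\label{answers}
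(\log4)\E|N|\le\kappa(\log4)\E|T| .
\end{equation}

\emph{Size of the final set.} At the end, all members of $\cC$ are supported in $T$. With $t=|T|$, this gives $|\cC|\le3^t$. For a second bound, let $k$ be the number of singular values of the triangular matrix $G_{TT}\T$ below $r^{-1/2}$, and let $\mathcal V$ be the span of the corresponding right singular vectors. The squared singular values have product at least $\nu^t$ and sum at most $t$. Applying $x\le e^x$ to the $t-k$ largest gives $\nu^t\le r^{-k}e^t$, so $k\le\kappa t$.

Fix $\theta^0\in\cC$. For $\theta'\in\cC$, the vector $v=(\theta'-\theta^0)_T$ satisfies $\|G_{TT}\T v\|_2\le\varepsilon$, so its Euclidean distance from $\mathcal V$ is at most $r^{1/2}\varepsilon\le\beta/4$. Vectors with distinct sign patterns are at least $\beta$ apart in the maximum norm. In that norm, the orthogonal projections of the vectors $v$ onto $\mathcal V$ are therefore at least $\beta/2$ apart, and have length at most $2\Psi+\beta/4$. Comparing the volumes of balls of radii $\beta/4$ and $2\Psi+\beta/2$ in $\mathcal V$ gives
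\[
|\cC|\le(8\Psi/\beta+2)^k\le(10\Psi/\beta)^{\kappa t}.
\]

The entropy $\log|\cL|$ of $\theta$ equals the entropy of the answers plus $\E\log|\cC|$. By \eqref{ET} and \eqref{answers},
\[
\log|\cL|\le2d\bigl[\kappa\log4+\min\{\log3,\ \kappa\log(10\Psi/\beta)\}\bigr].
\]
Since $\kappa\le1$ and $2\log12<5$, this implies \eqref{L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_upper}]
We work on the event of Lemma \ref{Lem_events}. By (c) and (B-2), the true coefficient vector $\theta^*$ of node $i$ lies in $\cP(i,\{1,\ldots,i-1\})$, and each final segment of its sign pattern is feasible. This proves (i).

For (ii), let $G$ be the lower triangular Cholesky factor of the covariance matrix of $X_1,\ldots,X_{i-1}$. Its rows have norm at most one, its diagonal entries are $\sigma_k\ge\nu^{1/2}$, and $\|G\T v\|_2=\sd(\sum_{k<i}v_kX_k)$. At stage $j$, choose for each member of $\cS$ a point of the polytope that shows it to be feasible. By \eqref{diam}, the difference $v$ of any two such points satisfies $\|G\T v\|_2\le\varepsilon$. By triangularity, coordinates $j,\ldots,i-1$ of $G\T v$ depend only on $v_j,\ldots,v_{i-1}$. Lemma \ref{Lem_count} thus applies to the restrictions of the chosen points to these coordinates, with the corresponding principal submatrix of $G$. It gives $|\cS|\le L$.

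For (iii), put $e_0^2=d\lambda^2$ and $u=\cX_i-\cZ_i$. For $F\in\cF_i$, let $w=\|u-P_Fu\|_n$. The vector $u-P_Fu$ lies in the span of the columns in $F\cup pa_i$, so (d) gives
\[
R_i(F)-\|\cZ_i\|_n^2=w^2+2\ip{u-P_Fu}{\cZ_i}-\|P_F\cZ_i\|_n^2\ge w^2-2we_0-e_0^2\ge-2e_0^2 .
\]
Since $R_i(pa_i)\le\|\cZ_i\|_n^2$, the set $pa_i$ meets the requirement of step 4. Now let $F\ne pa_i$ and $|F|\le|pa_i|$. By (b) and (B-3), $w^2\ge\Delta/2$, and this is at least $16e_0^2$ when $n\ge512d\ell/\Delta$. Then $R_i(F)\ge R_i(pa_i)+7e_0^2$, so $F$ is rejected.

The last assertion follows from \eqref{L} and \eqref{r}, since $\log r\ge\{1/2-b-o(1)\}\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_lower}]
We build a model in which the weights on the edges into the last node are the values of the gates of a linear circuit. A perturbation too small to be seen in $n$ observations is doubled about $\log_2n$ times and becomes a free binary choice. The true parent set then spells out the solution of a system of equations.

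\emph{Step 1: a hard system of equations.} We use two published results. First, the hypothesis remains true for 3-\textsc{cnf} formulas that are promised to have at most one satisfying assignment \citep{CIKP}. Second, for every $\eta>0$, a 3-\textsc{cnf} formula in $N$ variables can be written, in time $2^{\eta N}N^{O(1)}$, as a disjunction of at most $2^{\eta N}$ such formulas in the same variables, each with at most $C_\eta N$ clauses \citep{IPZ}. Each of these inherits the promise.

Given one of them, introduce a binary unknown for each occurrence of a variable, and equate consecutive occurrences of the same variable. Replace each clause by the equation stating that the sum of its literals is $1+x'+2x''$, with new binary unknowns $x',x''$. The resulting system has exactly one solution if the formula is satisfiable, and none otherwise. It has $K\le5C_\eta N$ unknowns and $J\le K$ equations of the form
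\begin{equation}\label{system}
a_0+\sum_{s=1}^Ka_sx_s=0,\qquad x\in\{0,1\}^K .
\end{equation}
The coefficients are integers of magnitude at most $2$, each equation has $\sum_{s\ge1}|a_s|\le6$, and each unknown occurs in at most three equations. Since $\eta$ is arbitrary, there is $c_2>0$ such that no algorithm finds the solution of every uniquely solvable system of this kind in time $O(e^{c_2K})$ with probability at least $1/2$.

Fix such a system, with $K$ large and solution $x$. Let $n$ be the least integer for which $d=d(n)\ge2K(m+6)$, where $m=\lceil\log_2n\rceil$. Then $n\to\infty$ with $K$, and minimality gives $d\le2d(n-1)\le4K(m+6)$. Hence
\begin{equation}\label{sizes}
d/\log n\le CK,\qquad\log n=o(K),\qquad K\le n^{1/4}.
\end{equation}

\emph{Step 2: a linear circuit.} For each unknown $x_s$, form a block of $m+5$ gates. It consists of the gates
\[
y_{s,0}=u,\qquad y_{s,t}=2y_{s,t-1}-u\quad(t=1,\ldots,m),
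\]
two test gates computing $y_{s,m}-u$, and two test gates computing $y_{s,m}-2u$. For each equation \eqref{system}, add a gate computing $\sum_{s\ge1}a_sy_{s,m}+(a_0-\sum_{s\ge1}a_s)u$. Each of these gates reads $u$ from its own constant gate. The constant gates form a chain, in which the first has value $1$ and each of the others copies its predecessor. The total number of gates is $q=2\{K(m+5)+J\}\le d$.

Number the gates so that gate $k$ feeds gate $j$ only if $k>j$, with $q$ the first constant gate. Let $W_{kj}$ be the weight with which $k$ feeds $j$. The matrix $W$ is strictly lower triangular with integer entries, and its absolute row sums are at most $10$. For an assignment $\theta\in\mathbb R^q$ of values to the gates, the errors in the gate equations form the vector
\[
\mathcal E(\theta)=(I-W)\T\theta-\mathbf e_q,
\]
where $\mathbf e_q$ is the last unit vector.

Define $\theta^*$ by setting $y_{s,0}=1+2^{-m}x_s$ and evaluating all other gates exactly. Then $y_{s,t}=1+2^{t-m}x_s$, the test gates have values $x_s,x_s,x_s-1,x_s-1$, and all equation gates vanish. So $\theta^*$ has exactly $2K+J$ zeros, its other entries have magnitudes in $[1,2]$, and its support determines $x$. Moreover, $\mathcal E(\theta^*)$ has at most $K$ nonzero entries, each equal to $2^{-m}\le1/n$.

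Let $M=(I-W)^{-1}$. The integer $M_{kj}$ is the change in gate $j$ caused by adding one to gate $k$. Such an addition changes a constant gate by at most $1$, the gate $y_{s,t}$ by at most $2^{t+1}$, and any gate by at most $2^{m+4}$. Hence $\sum_j|M_{kj}|\le2^h$, where $h=m+4+\lceil\log_2q\rceil$.

\emph{Step 3: the graph.} We give every node an error of variance one, and rescale at the end. For $k=1,\ldots,q$ in turn, add a complete binary tree of height $4h$, with edges directed towards its root $H_k$.
\begin{itemize}
\item Within each subtree of height $h$, and for each $j<k$, exactly $|M_{kj}|$ of the $2^h$ leaves have the single parent $H_j$, with weight $-\operatorname{sign}(M_{kj})$. The other leaves have no parent.
\item A node at height $1,\ldots,h$ gives weight $1/2$ to each of its two parents.
\item At the remaining $3h$ heights, the common weight of the two parents cycles through $2/3$, $5/8$ and $3/5$.
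\end{itemize}
Each node of the tree is the sum of a \emph{signal}, which is a linear combination of the earlier roots, and an independent \emph{noise}, which is a combination of the errors within the tree. Every weight $w$ inside the tree has $2w^2\le8/9$, so by induction on the height all noise variances lie in $[1,9]$.

At height $h$ the signal is $-2^{-h}\sum_{j<k}M_{kj}H_j$. Every three further levels multiply it by $(4/3)(5/4)(6/5)=2$. Thus $H_k=-\sum_{j<k}M_{kj}H_j+\zeta_k$, where the noises $\zeta_k$ of the roots are independent. Equivalently, $H=(I-W)\zeta$, and for every $\theta\in\mathbb R^q$,
\begin{equation}\label{identity}
\theta\T H=\zeta_q+\mathcal E(\theta)\T\zeta .
\end{equation}
The last node of the graph is $Y=(\theta^*)\T H+Z_Y$.

The row sums of $W$ give $\Var(H_k)\le909$ and $\Var(H_k-\zeta_k)\le900$. Up to height $h$, a signal is an average of terms $\pm H_j$ and $0$. From height $h$ on, it is $H_k-\zeta_k$ multiplied by a number in $(0,1]$. Hence all tree nodes have variance below $1000$, and by \eqref{identity} so does $Y$.

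Dividing all variables by $1000^{1/2}$ leaves the weights unchanged, and gives (B-0)--(B-2) with the constants of $\mathcal M(n,d)$. Since $2^h\le64qn$, we have $p\le q2^{4h+1}\le Cq^5n^4\le n^6$ for large $n$. Nodes other than $Y$ have at most two parents, so by Remark \ref{rem_auto} they satisfy (B-3) with margin $\beta^2\nu^4>10^{-13}$.

\emph{Step 4: the margin of the last node.} We return to the unscaled variables. Suppose that $|F|\le q-2K-J$ and $\Var(Y\mid X_F)\le1+\omega^2$, where $\omega=10^{-5}/d$. We show that $F$ is the parent set of $Y$. After rescaling, this gives (B-3) with $\Delta=10^{-13}d^{-2}$.

Let $\theta$ be the coefficient vector of the regression on $F$, and extend $\theta$ and $\theta^*$ by zeros to all nodes other than $Y$. Write $(\theta-\theta^*)\T X=b\T Z$. Then $\|b\|_2\le\omega$ and $\theta-\theta^*=(I-A)\T b$, with $A$ restricted to these nodes. A tree node $k$ that is not a root has exactly one child $l$, so $\theta_k=b_k-A_{lk}b_l$. Each $l$ arises at most twice, and $|A_{lk}|\le2/3$. The part of $\theta$ outside the roots therefore has Euclidean norm at most $2\omega$, and $\ell_1$ norm at most $2\omega d^{1/2}$. The part $\theta_H$ on the roots then satisfies
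\[
\sd\{(\theta_H-\theta^*)\T H\}\le3\omega(1000d)^{1/2}.
\]
By \eqref{identity} and $\Var(\zeta_k)\ge1$, the same bound holds for $\|\mathcal E(\theta_H)-\mathcal E(\theta^*)\|_2$. For large $n$ it follows that
\[
\|\mathcal E(\theta_H)\|_1\le3\omega d\,1000^{1/2}+K/n\le0.01 .
\]

Read $\theta_H$ as an assignment of values to the gates. All constant gates are within $0.01$ of one, and so are nonzero. Put $z_{s,t}=y_{s,t}-1$. Then $|z_{s,t}-2z_{s,t-1}|\le0.02$, and summing backwards gives $|z_{s,t}-2^{t-m}z_{s,m}|\le0.02$. A gate in block $s$ can thus vanish only in the following ways.
\begin{itemize}
\item If $y_{s,t}=0$, then $2^{t-m}z_{s,m}\in[-1.02,-0.98]$. This holds for at most one $t$, and forces $z_{s,m}\le-0.98$.
\item If a test gate of the first kind is zero, then $|z_{s,m}|\le0.03$.
\item If a test gate of the second kind is zero, then $|z_{s,m}-1|\le0.03$.
\end{itemize}
These cases exclude one another. So a block has at most two zeros. If it has two, then $z_{s,m}$ is within $0.03$ of some $\tilde x_s\in\{0,1\}$, and the zeros are the corresponding pair of test gates.

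Since $\theta_H$ has at least $2K+J$ zeros, every block has two and every equation gate vanishes. Each equation then satisfies
\[
\Bigl|a_0+\sum_sa_s\tilde x_s\Bigr|\le6(0.03)+8(0.01)+0.01<1 .
\]
The left side is an integer, so $\tilde x$ solves the system, and $\tilde x=x$. Hence $\theta_H$ and $\theta^*$ have the same support. The set $F$ contains this support and is no larger, so the two are equal. The model therefore belongs to $\mathcal M(n,d)$.

\emph{Step 5: the reduction.} The trees depend on the equations but not on their solution. We can thus simulate $n$ observations of all tree nodes, and of $Y'=\zeta_q+Z_Y$ in place of $Y$, to the required precision in time $n^{O(1)}$. By \eqref{identity}, the Kullback--Leibler divergence between the true and simulated samples is
\[
\tfrac n2\Var\{\mathcal E(\theta^*)\T\zeta\}\le9K/(2n)\to0 .
\]
By Pinsker's inequality, an algorithm as in the theorem, applied to the simulated sample, returns the parents of $Y$ with probability at least $2/3-o(1)$. These reveal $x$. By \eqref{sizes}, the total time is at most $\exp\{Cc_1K+o(K)\}$, which contradicts Step 1 when $c_1<c_2/C$.
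\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_equal}]
We work on the event of Lemma \ref{Lem_events}, where now $2\delta<\nu\beta^2$. Let $\sigma^2$ be the common error variance. Suppose inductively that each node of $U$ is preceded in $U$ by all of its parents. The Cholesky factor of $\Sigma_{UU}$ in this order has diagonal entries $\sigma$. By \eqref{diam} and Lemma \ref{Lem_count}, every search in the current round therefore has width at most $L$.

At least one $i\notin U$ has $pa_i\subseteq U$. For such a node $pa_i\in\cF_i$, and by (b) its score is at most $\sigma^2+\delta$. Suppose instead that $pa_i\not\subseteq U$, and let $j$ be the last parent of $i$ outside $U$ in the true ordering. No descendant of $j$ lies in $U$, so the edge $j\to i$ is the only directed path from $j$ to $i$. Thus $Z_j$ enters $X_i$ with coefficient $A_{ij}$. Both $Z_i$ and $Z_j$ are independent of $X_U$, so $\Var(X_i\mid X_U)\ge\sigma^2+\nu\beta^2$. By (b), the score of $i$ is at least $\sigma^2+\nu\beta^2-\delta$.

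The selected node therefore has all its parents in $U$. Step 4 identifies them, as in the proof of Theorem \ref{Thm_upper}(iii), and the induction continues.
\end{proof}

The last proof needs a search that does not use the ordering.

\begin{lemma}\label{Lem_free}
Assume (B-1) and \eqref{diam}, with $\varepsilon\le\nu^{1/2}\beta/4$. Without knowledge of the ordering, one can compute in time $(3d\nu^{-1/2})^d(np)^{O(1)}$ a list of at most $(3d\nu^{-1/2})^d$ sets, each of size at most $d$, with the following property. The list contains the support of every $\theta^*\in\cP(i,D)$ that has at most $d$ nonzero entries, all of magnitude at least $\beta$.
\end{lemma}
\begin{proof}
Put $\gamma=\nu^{1/2}\beta/(4d)$. During the search, a coordinate is \emph{settled} if it has been fixed at zero or confined to an interval of length $\gamma$. Let $T$ be the set of coordinates of the second kind. We keep $|T|\le d$, and drop a branch if its constraints leave no point of the polytope.

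If all coordinates are settled, output $T$. Otherwise, compute by linear programming the range of each unsettled coordinate under the current constraints, and choose one whose range has length at most $\beta/2$. If this range contains zero, fix the coordinate at zero. If it does not and $|T|=d$, drop the branch. In the remaining case, cover the range by at most $3d\nu^{-1/2}$ intervals of length $\gamma$, and branch on them.

A suitable coordinate always exists. Let $G$ be the Cholesky factor of $\Sigma_{DD}$ in the true ordering. Its entries have magnitudes at most one, and its diagonal entries are at least $\nu^{1/2}$. Let $j$ be the last unsettled coordinate in this ordering. If $v$ is the difference of two points that satisfy the current constraints, then $|(G\T v)_j|\le\varepsilon$, and so
\[
\nu^{1/2}|v_j|\le\varepsilon+d\gamma\le\nu^{1/2}\beta/2 .
\]

Each path of the search branches at most $d$ times, which gives the stated bounds. Finally, suppose that $\theta^*$ satisfies the current constraints. Its chosen coordinate is zero exactly when the range contains zero, because its nonzero entries have magnitudes at least $\beta$. Some branch therefore retains $\theta^*$ to the end and outputs its support.
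\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_faithful}]
Take $\beta=\rho\nu^{1/2}$ and $\lambda=4\{(d+\ell)/n\}^{1/2}$. The condition on $n$ gives $\varepsilon\le\nu^{1/2}\beta/4$ and $\delta<\rho/6$. We retain (a) and (b) of Lemma \ref{Lem_events}, and replace (c) and (d) by the following event. For every $i$, every $F\subseteq pa_i$, and every $X_k$ independent of the population residual of $X_i$ on $X_F$, the sample inner product of $X_k$ with this residual has magnitude at most $\lambda$. There are at most $p^22^d$ such triples, so the bound used for (c) shows that all these events hold together with probability at least $1-\alpha$.

By (b) and the monotonicity of Schur complements, the sample conditional covariance matrix of two variables given at most $d$ others lies between $1-\delta$ and $1+\delta$ times its population value. Partial correlations are thus estimated to within $3\delta$. By (B-4), thresholding them at $\rho/2$ correctly decides every d-separation with at most $d$ conditioning variables.

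\emph{The algorithm.} Start with $U=V$. For each $i\in U$, apply Lemma \ref{Lem_free} to $\cP(i,U\setminus\{i\})$. Accept a pair $(i,B)$, with $B$ in the resulting list, if
\begin{enumerate}
\item[(I)] $B$ d-separates $i$ from each node of $U\setminus(B\cup\{i\})$, and
\item[(II)] no two nodes $j,k\in B\cup\{i\}$ are d-separated by a set $F\subseteq(B\cup\{i\})\setminus\{j,k\}$ with $i\in F\cup\{j,k\}$.
\end{enumerate}
Take any accepted pair, declare $B$ to be the parent set of $i$, delete $i$ from $U$, and repeat. Checking one pair takes time $2^d(np)^{O(1)}$, so the running time is as stated.

Let $\cG_U$ be the subgraph of $\cG$ induced by $U$. We maintain the invariant that d-separations among the nodes of $U$ are the same in $\cG_U$ as in $\cG$.

\emph{Some pair is accepted.} Let $i$ be the last node of $U$ in the true ordering, and let $B=pa_i\cap U$. Since $i$ has no children in $\cG_U$, both (I) and (II) hold. The residual of $X_i$ on $X_B$ is independent of $X_{U\setminus\{i\}}$. Together with (B-5), this places the coefficient vector $\theta^*$ of the regression in the polytope. For $j\in B$, (B-4) and (B-1) give
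\[
|\theta_j^*|\ge\rho\,\frac{\sd(X_i\mid X_{B\setminus\{j\}})}{\sd(X_j\mid X_{B\setminus\{j\}})}\ge\rho\nu^{1/2}.
\]
Hence $B$ is in the list of Lemma \ref{Lem_free}.

\emph{Every accepted pair is valid.} This part follows the reasoning of \citet{MARVEL}, and takes place in $\cG_U$. By (I), $B$ contains every neighbor of $i$. It then also contains every other parent of a child of $i$, since conditioning on the child connects that parent to $i$.

Suppose that $k\in B$ is not adjacent to $i$. No common child of $i$ and $k$ is an ancestor of either. So they are not adjacent in the moral graph on $\{i,k\}$ and their ancestors. The neighbors of $i$ in that moral graph lie in $B\setminus\{k\}$, and by the moralization criterion \citep{Lau} they d-separate $i$ from $k$. This contradicts (II). Thus $B$ is exactly the set of neighbors of $i$, and $i$ is not a parent in any v-structure.

Next, let $j,k\in B$ be nonadjacent, with $k$ the later of the two. If either is a child of $i$, then $k$ is. The parents of $k$ then include $i$, lie in $(B\cup\{i\})\setminus\{j,k\}$, and d-separate $j$ from $k$. This again contradicts (II), so both $j$ and $k$ are parents of $i$.

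It follows that directing all edges at $i$ towards $i$ gives a \textsc{dag} with the same skeleton and v-structures as $\cG_U$. The two are Markov equivalent \citep{VP}. Since $i$ has no children in the new graph, deleting it leaves the d-separations among the other nodes unchanged, and the invariant is preserved. Each step reproduces exactly the adjacencies and v-structures of $\cG_U$ that involve $i$. The output is acyclic by construction, and it is therefore Markov equivalent to $\cG$.
\end{proof}

\end{document}
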